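\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\prob}{\stackrel{\mathrm P}{\rightarrow}}
\newcommand{\dto}{\stackrel{\mathrm d}{\rightarrow}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\const}{\mathit{const}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Chi-squared and omnibus goodness-of-fit tests\\ in a multivariate errors-in-variables model $AX=B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
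We test linearity in the functional errors-in-variables model $AX\approx B$, where the errors are uncorrelated with equal variances and their distribution is unknown. A studentized mean of the total least squares residuals is shown to be asymptotically chi-squared with four error moments, arbitrary skewness, weak or nonconvergent designs, and a growing number of regressors. This extends a theorem of Kukush and Tsaregorodtsev. For errors with independent coordinates, a second test is constructed. Under regularity conditions on the design, it has nontrivial power against every nonlinear perturbation of order $m^{-1/2}$, where $m$ is the sample size, provided that $X$ has no zero row. It uses no replicates or instruments. Consistency against fixed alternatives is studied, and examples show where the assumptions are needed.
\end{abstract}

\section{Introduction}\label{s:1}

Let $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$ be noisy measurements of nonrandom matrices $A^0$ and $B^0$. We ask whether $B^0=A^0X$ for some $X$. When the errors are uncorrelated and have a common variance, the standard estimator of $X$ is the total least squares (TLS) estimator \cite{huva}.

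With four error moments and fixed dimensions, this estimator is consistent if $m^{-1/2}\lambda_{\min}(A^{0\top}A^0)\to\infty$. This is a result of Shklyar \cite[Theorem~3.5]{skl}, who removed a further condition of Gallo \cite{gl}. Asymptotic normality is proved in \cite{kutsa} for designs with convergent moments.

Kukush and Tsaregorodtsev \cite{kt} based a goodness-of-fit test on the mean TLS residual and proved that it is asymptotically $\chi^2_d$. They assume fixed dimensions, an error moment of order greater than four, vanishing third moments of the errors, and a design that has convergent moments and satisfies a Lyapunov condition. The local power of their test depends on the perturbation only through $d$ linear functionals, so an infinite-dimensional space of perturbations goes undetected. The tests in \cite{chku,kupa,zhcu} and the overidentification tests in \cite{erwh} also check finitely many moments.

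Omnibus tests for errors-in-variables regression are given by Hall and Ma \cite{hallma}, Otsu and Taylor \cite{otta}, and Song and Yuan \cite{soyu}. They cover more general null models than ours, but the distribution of the error in the regressor must be known or estimated from repeated measurements. Without such information, Schennach and Hu \cite{schu} proved identification of a nonlinear regression on one regressor. Ben-Moshe \cite{bm} identified and estimated the multiple linear model with independent errors through derivatives of the log characteristic function, an approach that goes back to Geary \cite{geary} and Reiers{\o}l \cite{rei}.

We improve the result of \cite{kt} in two ways. First, with a different covariance estimator, the $\chi^2_d$ limit holds with four moments, no restriction on third moments, and no convergence of the design (Theorem~\ref{th:chi}). For balanced designs, it is enough that
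\[
n=o(\sqrt m)\qquad\text{and}\qquad \frac{\lambda_{\min}(A^{0\top}A^0)}{\sigma^2\,n\sqrt m}\to\infty ,
\]
where $\sigma^2$ is the error variance. Neither rate can be relaxed for our statistic. For fixed $n$ and $\sigma$, this is just the consistency condition above.

Second, for errors with independent coordinates, we embed the mean residual in a process indexed by frequencies and test with the whole process. This test detects every nonlinear perturbation at the rate $m^{-1/2}$ (Theorem~\ref{th:local}), and it is consistent against fixed alternatives for a class of designs that includes bounded and nonnegative ones (Theorem~\ref{th:fixed}). The error laws may be skewed or discrete, and nothing about them is supplied to the test. The restriction we test is of the type used in \cite{bm,geary,schu}, and integration over frequencies follows Bierens \cite{bier}. Our contribution is to show that this restriction, evaluated at the TLS estimator, can be calibrated in the functional model and misses no nonlinear direction. To our knowledge, no test with this property was available without side information. A more powerful test under independent errors with exponential moments was proposed as a problem in \cite[Section~5]{kt}. We use independence of all coordinates, but only four error moments.

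Section~\ref{s:2} sets out the model and the conditions. The two tests are constructed in Section~\ref{s:3}, and their power is studied in Section~\ref{s:4}. Section~\ref{s:5} contains concluding remarks, and the Appendix contains all proofs.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\I_k$ is the identity matrix, and $(y;z)$ is $y$ stacked over $z$. Inequalities between symmetric matrices refer to quadratic forms. A bar denotes an average over $i=1,\dots,m$, as in $\overline{ab^\top}=m^{-1}\sum_ia_ib_i^\top$, and $\ii$ is the imaginary unit. The symbols $\Gamma_1,\Gamma_2,\dots$ stand for independent standard normal variables, and $\chi_d^2(\tau)$ is the law of $(\Gamma_1+\tau)^2+\Gamma_2^2+\dots+\Gamma_d^2$. For probability laws, $P_m\Rightarrow_4P$ means weak convergence together with $\int\|c\|^4dP_m\to\int\|c\|^4dP<\infty$. The symbols $O_p$ and $o_p$ refer to norms, $\const$ does not depend on $m$, and limits are taken as $m\to\infty$.

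\section{The model and the total least squares estimator}\label{s:2}

\subsection{Observations and null hypothesis}

Let $a_i^\top$ and $b_i^\top$ be the rows of $A$ and $B$, and put $p=n+d$. We observe
\begin{equation}\label{model}
c_i=(a_i;b_i)=c_i^0+\tilde c_i\in\R^p,\qquad c_i^0=(a_i^0;b_i^0),\qquad i=1,\dots,m,
\end{equation}
where the vectors $c_i^0$ are nonrandom. The hypothesis to be tested is
\[
\mathbf H_0:\quad b_i^0=X^{0\top}a_i^0,\quad i=1,\dots,m,\quad\text{for some }X^0\in\R^{n\times d}.
\]
The number $d$ is fixed. Unless stated otherwise, $n$, $X^0$, the vectors $c_i^0$, and the error law may all depend on $m$. We always assume the following.
\begin{enumerate}
\item[(i)] The errors $\tilde c_1,\dots,\tilde c_m$ are i.i.d.\ with mean zero and covariance matrix $\sigma^2\I_p$, where $\sigma>0$ is unknown.
\item[(ii)] The variables $(t^\top\tilde c_1/\sigma)^4$, $\|t\|=1$, $m\ge1$, are uniformly integrable.
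\end{enumerate}
For a fixed error law, (ii) means that $\M\|\tilde c_1\|^4<\infty$.

\subsection{The TLS estimator}

The TLS estimator $\hat X$ minimizes $\|\Delta A\|^2+\|\Delta B\|^2$ over all $(X,\Delta A,\Delta B)$ with $(A-\Delta A)X=B-\Delta B$. We use its spectral description.

\begin{defin}
A symmetric $p\times p$ matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ is \emph{regular} if $\lambda_n>\lambda_{n+1}$ and the eigenvectors for $\lambda_{n+1},\dots,\lambda_p$ span the column space of a matrix $(-X;\I_d)$. We denote this matrix by $Z(M)$. If $M$ is not regular, we set $Z(M)=0$.
\end{defin}

If $\hat M=\overline{cc^\top}$ is regular, then $\hat X$ exists, is unique, and satisfies $Z(\hat M)=(-\hat X;\I_d)$; see \cite[Section~3.2]{huva}. The spectral projector of a separated group of eigenvalues is a smooth function of the matrix. Hence regular matrices form an open set on which $Z$ is smooth. Clearly, $Z(M+s\I_p)=Z(M)$.

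\subsection{Conditions on the design}

Put $R_a=(\I_n+X^0X^{0\top})^{1/2}$ and $R_b=(\I_d+X^{0\top}X^0)^{1/2}$. The columns of $U=(\I_n;X^{0\top})R_a^{-1}$ and $N=(-X^0;\I_d)R_b^{-1}$ form an orthonormal basis of $\R^p$. In this basis, write
\begin{equation}\label{coord}
x_i=U^\top c_i^0/\sigma,\qquad \delta_i=N^\top c_i^0/\sigma,\qquad e_i=U^\top\tilde c_i/\sigma,\qquad r_i=N^\top\tilde c_i/\sigma .
\end{equation}
Under $\mathbf H_0$, we have $\delta_i=0$ and $x_i=R_aa_i^0/\sigma$. Suppose that $V=\overline{xx^\top}$ is nonsingular, and define
\begin{gather*}
\gamma=V^{-1}\bar x,\qquad w_i^0=1-\gamma^\top x_i,\qquad w_i=w_i^0-\gamma^\top e_i,\qquad \Sigma=\M\overline{w^2rr^\top},\\
v^2=\overline{(w^0)^2}+\|\gamma\|^2>0,\qquad q=1+\frac1{\lambda_{\min}(V)},\qquad \ell=\max_{i\le m}\frac{(w_i^0)^2}{mv^2}.
\end{gather*}
The number $q$ is large when the design is weak, and $\ell$ measures the influence of a single row. We impose two conditions.
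\begin{enumerate}
\item[(iii)] $nq\,(m^{-1/2}+\ell)\to0$.
\item[(iv)] $\liminf\lambda_{\min}(\Sigma)/v^2>0$.
\end{enumerate}

\begin{rem}
Call the design balanced if $\ell=O(m^{-1/2})$. For example, $\ell=1/m$ whenever $\bar x=0$. Under $\mathbf H_0$, we have $\lambda_{\min}(V)\ge\lambda_{\min}(A^{0\top}A^0)/(m\sigma^2)$. So for a balanced design, (iii) follows from the two rates displayed in Section~\ref{s:1}. No upper bound on $\|X^0\|$ or on the eigenvalues of $V$ is imposed.
\end{rem}

Condition (iv) excludes degeneracy and is easy to check.

\begin{lemma}\label{l:nondeg}
Assume {\rm(i)} and {\rm(ii)}. Then {\rm(iv)} holds in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $q$ is bounded and $\limsup\bar x^\top V^{-1}\bar x<1$;
\item[\rm(b)] the errors are normal;
\item[\rm(c)] $n$ and the error law are fixed, and this law has a density.
\end{enumerate}
\end{lemma}

For comparison with \cite{kt}, we also state the classical setting.
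\begin{enumerate}
\item[(v)] The number $n$, the matrix $X^0$, and the error law are fixed. Moreover, $\overline{a^0}\to\mu_a$ and $\overline{a^0a^{0\top}}\to V_A$ with $V_A-\mu_a\mu_a^\top$ positive definite, and $\max_{i\le m}\|a_i^0\|^2=o(m)$.
\end{enumerate}
If the $a_i^0$ form a single sequence, as in \cite{kt}, the last requirement follows from the convergence of $\overline{\|a^0\|^2}$.

\section{Construction of the tests}\label{s:3}

\subsection{The chi-squared test}

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat M$, with orthonormal eigenvectors $\hat u_j$. Let the columns of $\hat Z$ be a basis of the span of $\hat u_{n+1},\dots,\hat u_p$. We take $\hat Z=Z(\hat M)$ when $\hat M$ is regular, and then $\hat r_i=\hat Z^\top c_i$ is the residual $b_i-\hat X^\top a_i$. Put
\begin{equation}\label{gam}
\hat\sigma^2=\frac1d\sum_{j>n}\hat\lambda_j,\qquad
\hat\gamma=\sum_{j\le n}\frac{\hat u_j^\top\bar c}{\hat\lambda_j-\hat\sigma^2}\,\hat u_j,\qquad
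\hat w_i=1-\hat\gamma^\top c_i .
\end{equation}
Since $\hat Z^\top\hat M\hat\gamma=0$, the mean residual $T_m^0=\hat Z^\top\bar c$ equals $\overline{\hat w\hat r}$. We studentize it as an average of the terms $\hat w_i\hat r_i$, in the spirit of robust regression-based tests \cite{wool}:
\begin{equation}\label{J}
\hat\Sigma=\overline{\hat w^2\hat r\hat r^\top},\qquad J_m=m\,T_m^{0\top}\hat\Sigma^{-1}T_m^0 .
\end{equation}
The value of $J_m$ does not depend on the choice of the basis $\hat Z$. We set $J_m=0$ if $\hat\lambda_n=\hat\lambda_{n+1}$ or $\hat\Sigma$ is singular.

\begin{thm}\label{th:chi}
If conditions {\rm(i)--(iv)} and $\mathbf H_0$ hold, then $J_m\dto\chi_d^2$.
\end{thm}

Fix $\alpha\in(0,1)$. The first test rejects $\mathbf H_0$ when $J_m$ exceeds the upper $\alpha$-quantile of $\chi^2_d$.

\begin{cor}\label{c:classical}
If {\rm(i)}, {\rm(ii)}, {\rm(v)}, and $\mathbf H_0$ hold, then $J_m\dto\chi^2_d$. Moreover, $\sqrt m\,T_m^0\dto\mathcal N(0,\Sigma_T)$ and $\hat\Sigma\prob\Sigma_T$ for a positive definite matrix $\Sigma_T$.
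\end{cor}

The assumptions of \cite[Theorem~14]{kt} imply (i), (ii), and (v). The statistic of that paper is \eqref{J} with another estimator of $\Sigma_T$, whose form relies on zero third moments. Under the assumptions of that theorem, the two statistics therefore differ by $o_p(1)$.

The requirement $nq/\sqrt m\to0$ cannot be replaced by a bound with a small constant, whether it is the design or the dimension that reaches the limit.

\begin{prop}\label{p:sharp}
For every $\kappa>0$, there are models satisfying $\mathbf H_0$, {\rm(i)}, {\rm(ii)}, and {\rm(iv)}, with $d=1$, $\ell=1/m$, and $nq/\sqrt m\to\kappa$, of each of the following kinds:
\begin{enumerate}
\item[\rm(a)] $n=1$, the errors are normal, and $J_m$ has a limit law different from $\chi_1^2$;
\item[\rm(b)] $V=\I_n$ and $J_m\dto\chi_1^2(\kappa/2)$.
\end{enumerate}
\end{prop}

\subsection{The omnibus test}

Whenever this test is considered, $n$, $X^0$, and the law $F$ of $\tilde c_1$ are fixed. We need two more conditions.
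\begin{enumerate}
\item[(vi)] The coordinates of $\tilde c_1$ are independent.
\item[(vii)] The empirical law of $a_1^0,\dots,a_m^0$ converges in the sense $\Rightarrow_4$ to the law of a random vector $\xi$ with nonsingular covariance matrix.
\end{enumerate}
Condition (vii) implies (v), with $\mu_a=\M\xi$ and $V_A=\M\xi\xi^\top$.

For a law $P$ on $\R^p$ with finite second moments, put
\[
M_P=\int cc^\top dP,\qquad \varphi_P(\theta)=\int e^{\ii\theta^\top c}dP,\qquad \psi_P(\theta)=\int c\,e^{\ii\theta^\top c}dP .
\]
Let $\theta^{(0)}=\theta$. For $1\le j\le p$, let $\theta^{(j)}$ be $\theta$ with all coordinates except the $j$th replaced by zero. With $\varsigma_0=-1$ and $\varsigma_1=\dots=\varsigma_p=1$, define
\begin{equation}\label{Psi}
\Phi_P(\theta)=\sum_{j=0}^p\varsigma_j\,\psi_P(\theta^{(j)})\prod_{0\le k\le p,\ k\ne j}\varphi_P(\theta^{(k)}),\qquad
\Psi_P=Z(M_P)^\top\Phi_P .
\end{equation}
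Where the characteristic functions do not vanish, the equation $\Psi_P=0$ says that $Z(M_P)^\top\psi_P/\varphi_P$ is the sum of its values on the coordinate axes. The unknown error law enters $\Psi$ only as a scalar factor.

\begin{lemma}\label{l:factor}
Assume {\rm(i)} and {\rm(vi)}. For every law $G$ on $\R^p$ with finite second moments,
\[
\Psi_{G*F}=\varphi_F^2\,\Psi_G .
\]
If $G$ is concentrated on a subspace $\{b=X^\top a\}$, then $\Psi_{G*F}=0$.
\end{lemma}

Fix a probability measure $\omega$ on $\R^p$ with full support, for example a normal law. We regard $\mathbb H=L^2(\omega;\mathbb C^d)$ as a real Hilbert space with norm $\|\cdot\|_\omega$. Let $\hat P$ be the empirical law of $c_1,\dots,c_m$, and let $\hat P^*$ be the empirical law of $m$ draws with replacement from these vectors. Put
\begin{equation}\label{K}
K_m=m\|\Psi_{\hat P}\|_\omega^2,\qquad K_m^*=m\|\Psi_{\hat P^*}-\Psi_{\hat P}\|_\omega^2 .
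\end{equation}
For regular $\hat M$, we have $\Psi_{\hat P}(0)=(p-1)T_m^0$, so the chi-squared test uses the frequency zero only. Let $\hat k_\alpha$ be the $(1-\alpha)$-quantile of $K_m^*$ given the data. The second test rejects $\mathbf H_0$ when $K_m>\hat k_\alpha$.

\begin{thm}\label{th:omni}
Suppose that {\rm(i)}, {\rm(ii)}, {\rm(vi)}, {\rm(vii)}, and $\mathbf H_0$ hold. Then $K_m\dto\|\mathbb G\|^2_\omega$ for a nonzero centered Gaussian element $\mathbb G$ of $\mathbb H$, and $\pr\{K_m>\hat k_\alpha\}\to\alpha$.
\end{thm}

Thus resampling the rows gives the exact asymptotic level, although the rows are not identically distributed.

\section{Power of the tests}\label{s:4}

We consider the alternatives
\begin{equation}\label{alt}
b_i^0=X^{0\top}a_i^0+\rho_m\,g(a_i^0),\qquad i=1,\dots,m,
\end{equation}
where $g:\R^n\to\R^d$ and $\rho_m>0$. The quantities in \eqref{coord}, and those derived from them, are still defined with the matrix $X^0$. We start with the chi-squared test.

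\begin{thm}\label{th:chipower}
{\rm(a)} Assume {\rm(i)--(iv)}. If $\sum_i\|\delta_i\|^2=O(1)$ and $\sqrt m\,\|\Sigma^{-1/2}\overline{w^0\delta}\|\to\tau$, then $J_m\dto\chi^2_d(\tau)$.

{\rm(b)} Assume {\rm(i)}, {\rm(ii)}, {\rm(v)}, and \eqref{alt} with $\rho_m=m^{-1/2}$. If $\overline{\|g(a^0)\|^2}=O(1)$ and the limit
\[
C_T=\lim\overline{g(a^0)\,(1-a^{0\top}V_A^{-1}\mu_a)}
\]
exists, then $J_m\dto\chi_d^2(\|\Sigma_T^{-1/2}C_T\|)$.
\end{thm}

Part (b) gives the power formula of \cite[Theorem~18]{kt} for perturbations that are bounded in mean square. (That theorem is stated for $\overline{\|g(a^0)\|^2}=o(m)$.) The limiting power is $\alpha$ whenever $C_T=0$, as for an odd function $g$ and a symmetric design. The omnibus test removes this defect. We assume the following.
\begin{enumerate}
\item[(viii)] The function $g$ is continuous, and $\overline{\|g(a^0)\|^4}\to\M\|g(\xi)\|^4<\infty$.
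\item[(ix)] Either $\M e^{\kappa\|\xi\|}<\infty$ for some $\kappa>0$, or the characteristic functions of $\xi$ and $\tilde c_1$ have no real zeros.
\end{enumerate}
The first option in (ix) places no restriction on the errors. Put
\[
X_g=V_A^{-1}\M\xi g(\xi)^\top,\qquad g^\perp(a)=g(a)-X_g^\top a .
\]
We call $g$ \emph{nonlinear} if $\pr\{g^\perp(\xi)\ne0\}>0$. With $G$ the law of $\zeta=(\xi;X^{0\top}\xi)$, define
\begin{equation}\label{drift}
D_g(\theta)=\varphi_F(\theta)^2\sum_{j=0}^p\varsigma_j\,\M\bigl[g^\perp(\xi)e^{\ii\zeta^\top\theta^{(j)}}\bigr]\prod_{k\ne j}\varphi_G(\theta^{(k)}).
\end{equation}

\begin{lemma}\label{l:drift}
Assume {\rm(i)}, {\rm(ii)}, {\rm(vi)--(viii)}, and \eqref{alt} with $\rho_m\to0$.
\begin{enumerate}
\item[\rm(a)] If $\rho_m=m^{-1/2}$, then $K_m\dto\|\mathbb G+D_g\|_\omega^2$. The probability $\pr\{K_m>\hat k_\alpha\}$ has a limit, which equals $\alpha$ if $D_g=0$ and exceeds $\alpha$ otherwise.
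\item[\rm(b)] If $\sqrt m\rho_m\to\infty$ and $D_g\neq0$, then $\pr\{K_m>\hat k_\alpha\}\to1$.
\end{enumerate}
\end{lemma}

\begin{thm}\label{th:local}
Assume {\rm(i)}, {\rm(ii)}, and {\rm(vi)--(ix)}, and let $X^0$ have no zero row. Then $D_g\ne0$ for every nonlinear $g$. Consequently, under \eqref{alt}, the limiting power of the omnibus test exceeds $\alpha$ if $\rho_m=m^{-1/2}$, and it equals one if $\rho_m\to0$ and $\sqrt m\rho_m\to\infty$.
\end{thm}

For fixed alternatives, we take $\rho_m=1$ and write $f(a)=X^{0\top}a+g(a)$. The condition on the rows of $X^0$ is replaced by the following one.
\begin{enumerate}
\item[(x)] The second moment matrix of $(\xi;f(\xi))$ is regular. There are $l\in\R^n$ and $l_0\in\R$ such that $\|\xi\|\le l^\top\xi+l_0$ almost surely.
\end{enumerate}
The first part ensures that $\hat X$ has a finite limit. For $n=d=1$, it holds whenever $\M\xi f(\xi)\ne0$. The second part holds if each coordinate of $\xi$ is bounded on at least one side.

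\begin{thm}\label{th:fixed}
Assume {\rm(i)}, {\rm(ii)}, {\rm(vi)--(x)}, and \eqref{alt} with $\rho_m=1$ and nonlinear $g$. Then $\pr\{K_m>\hat k_\alpha\}\to1$.
\end{thm}

The two tests can be run together at levels $\alpha-\alpha'$ and $\alpha'$. The combined test is consistent whenever the omnibus test is, and for small $\alpha'$ it loses arbitrarily little of the power in Theorem~\ref{th:chipower}.

Our last result shows that no test can dispense with independence in Theorem~\ref{th:fixed}, or with the condition on the rows in Theorem~\ref{th:local}. A test is here any measurable function $\mathcal T_m$ of the data with values in $[0,1]$.

\begin{prop}\label{p:imposs}
Let $n=d=1$.
\begin{enumerate}
\item[\rm(a)] Suppose that $\limsup\M\mathcal T_m\le\alpha$ in every null model that satisfies {\rm(i)} and {\rm(vii)} and has a fixed symmetric error law with all moments. Then $\liminf\M\mathcal T_m\le\alpha$ in some model with normal errors that satisfies all conditions of Theorem~\ref{th:fixed}.
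\item[\rm(b)] Suppose that $\limsup\M\mathcal T_m\le\alpha$ along the null models $b_i^0=a_i^0/\sqrt m$, for every fixed error law and every design satisfying {\rm(i)}, {\rm(ii)}, {\rm(vi)}, and {\rm(vii)}. Then $\liminf\M\mathcal T_m\le\alpha$ in some model \eqref{alt} with $X^0=0$, $\rho_m=m^{-1/2}$, and nonlinear $g$ that satisfies {\rm(i)}, {\rm(ii)}, and {\rm(vi)--(ix)}.
\end{enumerate}
\end{prop}

The omnibus test meets the hypothesis of (b) by Lemma~\ref{l:drift}(a), since $D_g=0$ for linear $g$.

\section{Conclusion}\label{s:5}

With the studentization \eqref{J}, the mean TLS residual yields a chi-squared test for skewed errors, for balanced designs as weak as the known consistency condition allows, and for up to $o(\sqrt m)$ regressors. If the error coordinates are independent, linearity can be tested against all nonlinear directions at the parametric rate from the matrices $A$ and $B$ alone.

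Two questions remain open. Theorem~\ref{th:fixed} does not cover designs supported on the whole space, such as normal ones, for which we have only Theorem~\ref{th:local}. Also, the omnibus test has been analyzed only for fixed $n$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{l:nondeg}]
(a) Put $\nu=\bar x^\top V^{-1}\bar x$. Then $\overline{w^0}=\overline{(w^0)^2}=1-\nu$, whence
\begin{equation}\label{Sig}
\Sigma=\nu(1-\nu)\I_d+\M\bigl[(1-\nu-\gamma^\top e_1)^2r_1r_1^\top\bigr].
\end{equation}
Since $\|\gamma\|^2\le q\nu$, the number $v$ is bounded. By (ii) and the triangle inequality in $L^2$,
\[
\lambda_{\min}(\Sigma)\ge\nu(1-\nu)+(1-\nu-\const\sqrt\nu)_+^2 .
\]
The right-hand side is continuous and positive for $\nu\in[0,1)$.

(b) Here $e_1$ and $r_1$ are independent, so $\Sigma=v^2\I_d$.

(c) The function $\M[(s_0-s^\top\tilde c_1/\sigma)^2(t^\top\tilde c_1/\sigma)^2]$ is continuous and positive on the compact set $s_0^2+\|s\|^2=\|t\|^2=1$. By homogeneity, $\lambda_{\min}(\Sigma)/v^2$ is at least its minimum.
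\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:chi} and~\ref{th:chipower}(a)]
Theorem~\ref{th:chi} is the case $\delta_i=0$. The statistic $J_m$ is invariant under a common scaling and a common orthogonal transformation of the $c_i$. So we may take $c_i=(x_i+e_i;\delta_i+r_i)$. Put
\[
H=(\I_n+V)^{1/2},\qquad \epsilon=nq/\sqrt m\to0,\qquad \eta=q\sqrt{n/m}=\epsilon/\sqrt n .
\]
Note that $\I_n\le H^2\le qV$ and $V\le H^2$. Rescaling by $H$ plays the role of the renormalization in \cite{skl}. For vectors $y_1,\dots,y_m$, write $|y|_k=(\overline{\|y\|^k})^{1/k}$. Relations between random quantities below hold with probability tending to one.

\emph{Step 1: moment bounds.} We have
\[
\hat M-\I_p=\begin{bmatrix}V+E_1&E_2\\E_2^\top&E_3\end{bmatrix},
\]
where $E_1=\overline{xe^\top}+\overline{ex^\top}+\overline{ee^\top}-\I_n$, $E_2=\overline{(x+e)(r+\delta)^\top}$, and $E_3=\overline{(r+\delta)(r+\delta)^\top}-\I_d$. Also put
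\[
E_4=\bar x+\bar e-(V+E_1)\gamma=\overline{w^0e}-\overline{(\gamma^\top e)x}-(\overline{ee^\top}-\I_n)\gamma .
\]
By (ii), $\M\|e_1\|^4\le\const\, n^2$, $\M\|r_1\|^4\le\const$, and $\M(\gamma^\top e_1)^4\le\const\, v^4$. Moreover, $\overline{\|H^{-1}x\|^2}\le n$. The terms without $\delta$ are averages of independent centered matrices, and we bound them through their second moments. The terms with $\delta$ are bounded by the Cauchy--Schwarz inequality and $|\delta|_2=O(m^{-1/2})$. This gives
\begin{equation}\label{mom}
\begin{aligned}
H^{-1}E_1H^{-1}&=O_p(n/\sqrt m),&\qquad H^{-1}E_2&=O_p(\sqrt{n/m}),\\
E_3&=O_p(m^{-1/2}),& H^{-1}E_4&=O_p(v\sqrt{n/m}).
\end{aligned}
\end{equation}

\emph{Step 2: the eigenspace.} Let $\kappa=O_p(m^{-1/2})$ be a random number. By \eqref{mom}, $|y^\top(E_1-\kappa\I_n)y|\le O_p(\epsilon)\,y^\top Vy$ uniformly in $y$. Hence
\begin{equation}\label{pos}
V+E_1-\kappa\I_n\ge V/2 .
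\end{equation}
If $(V+E_1-\kappa\I_n)y=u$, it follows that $\frac12\|V^{1/2}y\|^2\le\|Hy\|\,\|H^{-1}u\|$. Therefore
\begin{equation}\label{solve}
\|y\|\le\|Hy\|\le\sqrt q\,\|V^{1/2}y\|\le2q\,\|H^{-1}u\| .
\end{equation}

By \eqref{pos} and the Courant--Fischer theorem, the $n$ largest eigenvalues of $\hat M-\I_p$ are at least $1/(2q)$, and the others, $\kappa_1,\dots,\kappa_d$, are at most $\|E_3\|$. At a unit vector $(y;z)$, the quadratic form of $\hat M-\I_p$ is at least
\[
\frac{\|Hy\|^2}{2q}-2\|Hy\|\,\|H^{-1}E_2\|-\|E_3\|\ge-2q\|H^{-1}E_2\|^2-\|E_3\| .
\]
Thus $\kappa_j=O_p(m^{-1/2})=o_p(1/q)$. In particular, $\hat\lambda_n>\hat\lambda_{n+1}$ and $\hat\sigma^2-1=O_p(m^{-1/2})$.

Let the columns $(y_j;z_j)$ of $(Y;Q)$ be orthonormal eigenvectors for the $\kappa_j$. Then $(V+E_1-\kappa_j\I_n)y_j=-E_2z_j$. By \eqref{solve}, $\sqrt q\,V^{1/2}Y=O_p(\eta)$, and so $Q^\top Q=\I_d+o_p(1)$. Put $\Delta=-YQ^{-1}$ and use the basis $\hat Z=(-\Delta;\I_d)$. We have $(\hat M-\I_p)\hat Z=\hat Z\Lambda$ with $\Lambda=Q\operatorname{diag}(\kappa_j)Q^{-1}$. Consequently,
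\begin{equation}\label{Del}
\|H\Delta\|\le\sqrt q\,\|V^{1/2}\Delta\|=O_p(\eta),\qquad (V+E_1)\Delta=E_2+\Delta\Lambda,\qquad\Lambda=O_p(m^{-1/2}).
\end{equation}

\emph{Step 3: the mean residual.} Let $T=\hat Z^\top\bar c=\bar r+\bar\delta-\Delta^\top(\bar x+\bar e)$. By \eqref{Del} and the definition of $E_4$,
\[
T=\bar r+\bar\delta-E_2^\top\gamma-\Lambda^\top\Delta^\top\gamma-\Delta^\top E_4=\overline{w(r+\delta)}+O_p(\epsilon v/\sqrt m).
\]
A second moment bound gives $\overline{(\gamma^\top e)\delta}=O_p(v/m)$. Hence
\begin{equation}\label{T}
\sqrt m\,T=\sqrt m\,\overline{wr}+\sqrt m\,\overline{w^0\delta}+o_p(v)=O_p(v).
\end{equation}

\emph{Step 4: the vector $\hat\gamma$.} Since $\hat Z^\top\hat\gamma=0$, we can write $\hat\gamma=(\gamma+y;z)$ with $z=\Delta^\top(\gamma+y)$. By \eqref{gam},
\[
(\hat M-\hat\sigma^2\I_p)\hat\gamma=\bar c-\hat Z(\hat Z^\top\hat Z)^{-1}T .
\]
With $\kappa=\hat\sigma^2-1$, the first $n$ rows read
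\[
(V+E_1-\kappa\I_n)y=E_4+\kappa\gamma-E_2\Delta^\top(\gamma+y)+\Delta(\hat Z^\top\hat Z)^{-1}T .
\]
Now \eqref{solve} gives $\|y\|\le\sqrt q\,\|V^{1/2}y\|\le O_p(v\eta)+O_p(\eta^2)\|y\|$. Therefore
\begin{equation}\label{y}
\sqrt q\,V^{1/2}y=O_p(v\eta),\qquad z=O_p(v\eta).
\end{equation}

\emph{Step 5: the covariance estimator.} We claim that every random matrix $\Theta$ with $\sqrt q\,V^{1/2}\Theta=O_p(\eta)$ satisfies
\begin{equation}\label{claim}
|\Theta^\top(x+e)|_4=o_p(1),\qquad |w^0\Theta^\top(x+e)|_2=o_p(v).
\end{equation}
Indeed, $\sum_i\|\Theta^\top x_i\|^2=m\|V^{1/2}\Theta\|^2=O_p(nq)$. Hence $|\Theta^\top x|_4^4=O_p(\epsilon^2)$ and $|w^0\Theta^\top x|_2^2=O_p(nq\ell v^2)$. Also $\Theta=O_p(\eta)$, $|e|_4=O_p(\sqrt n)$, and $|w^0e|_2=O_p(v\sqrt n)$. So $|\Theta^\top e|_4=O_p(\epsilon)$ and $|w^0\Theta^\top e|_2=O_p(\epsilon v)$. Condition (iii) now gives \eqref{claim}. In the same way, $|\delta|_4^4=O(1/m)$ and $|w^0\delta|_2^2=O(\ell v^2)$.

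We have
\[
\hat r_i-r_i=\delta_i-\Delta^\top(x_i+e_i),\qquad \hat w_i-w_i=-y^\top(x_i+e_i)-z^\top(r_i+\delta_i).
\]
Applying \eqref{claim} to $\Delta$ and to $y/v$, we get $|\hat r-r|_4=o_p(1)$, $|w^0(\hat r-r)|_2=o_p(v)$, and $|\hat w-w|_4=o_p(v)$. By H\"older's inequality,
\[
|\hat w\hat r-wr|_2\le|w^0(\hat r-r)|_2+|\gamma^\top e|_4\,|\hat r-r|_4+|\hat w-w|_4\,|\hat r|_4=o_p(v).
\]
Since $|wr|_2=O_p(v)$, it follows that
\begin{equation}\label{Shat}
\hat\Sigma=\overline{w^2rr^\top}+o_p(v^2).
\end{equation}

\emph{Step 6: the limit.} The vectors $w_ir_i/(v\sqrt m)$ are independent and centered, and the sum of their second moments is bounded. They satisfy the Lindeberg condition, because they are differences of two arrays that do. For $w_i^0r_i/(v\sqrt m)$, the Lindeberg sum at level $s$ is at most $\M[\|r_1\|^2\mathbf 1\{\|r_1\|>s/\sqrt\ell\}]\to0$. For $(\gamma^\top e_i)r_i/(v\sqrt m)$, the variables $(\gamma^\top e_1)^2\|r_1\|^2/v^2$ are uniformly integrable by (ii).

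By (iv) and the Lindeberg theorem, $\sqrt m\,\Sigma^{-1/2}\overline{wr}\dto\mathcal N(0,\I_d)$. The Lindeberg condition, truncation, and Chebyshev's inequality also give $\overline{w^2rr^\top}=\Sigma+o_p(v^2)$. Together with \eqref{T}, \eqref{Shat}, and (iv), this yields
\[
J_m=\bigl\|\sqrt m\,\Sigma^{-1/2}\bigl(\overline{wr}+\overline{w^0\delta}\bigr)\bigr\|^2+o_p(1)\dto\chi_d^2(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:classical} and Theorem~\ref{th:chipower}(b)]
The corollary is the case $g=0$. We have
\[
\sigma x_i=R_aa_i^0+m^{-1/2}R_a^{-1}X^0g(a_i^0),\qquad \sigma\delta_i=m^{-1/2}R_b^{-1}g(a_i^0).
\]
Hence $\sum_i\|\delta_i\|^2=O(1)$, $V\to R_aV_AR_a/\sigma^2$, and $\gamma\to\sigma R_a^{-1}V_A^{-1}\mu_a$. Also $\bar x^\top V^{-1}\bar x\to\mu_a^\top V_A^{-1}\mu_a$, which is less than one because $V_A-\mu_a\mu_a^\top$ is positive definite. Thus $q$ is bounded and $v$ has a positive limit. Since $\max_i\|x_i\|^2=o(m)$, we get $\ell\to0$. So (iii) holds, and (iv) holds by Lemma~\ref{l:nondeg}(a).

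By \eqref{Sig}, $\Sigma$ has a positive definite limit $\Sigma_\infty$ that does not depend on $g$. Put $\Sigma_T=\sigma^2R_b\Sigma_\infty R_b$. Since $\sqrt m\,\overline{w^0\delta}\to\sigma^{-1}R_b^{-1}C_T$, the limit of $J_m$ follows from Theorem~\ref{th:chipower}(a).

In the original coordinates, the basis of Step~2 is $N-U\Delta$, and its lower block tends to $R_b^{-1}$ in probability. Hence $\hat M$ is regular with probability tending to one, and $Z(\hat M)=(N-U\Delta)(R_b+o_p(1))$. The statements on $T_m^0$ and $\hat\Sigma$ now follow from \eqref{T}, \eqref{Shat}, and Step~6.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
In both parts, $X^0=0$ and $\sigma=1$. We use the vectors $z_i\in\R^n$ with coordinates $\sqrt2\cos(\pi j(i-1/2)/m)$, $j=1,\dots,n<m$. They satisfy $\bar z=0$, $\overline{zz^\top}=\I_n$, and $\|z_i\|^2\le2n$. For a design proportional to $z_i$, we have $\gamma=0$, $w_i=v=\Sigma=1$, and $\ell=1/m$.

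(a) Let $n=1$ and $a_i^0=\kappa^{-1/2}m^{-1/4}z_i$, and let the errors be standard normal. Then $\sqrt m\,\bar c$ and $\sqrt m(\hat M-\I_2)$ converge jointly to a standard normal vector and an independent Gaussian symmetric matrix. The eigenvalue gap $D$ of this matrix is almost surely positive. We have $\hat\gamma=\hat s\hat u_1$, where $\hat s=\hat u_1^\top\bar c/(\hat\lambda_1-\hat\lambda_2)=O_p(1)$. The sample moments of the $c_i$ up to order four converge to those of $\mathcal N(0,\I_2)$. So, with $\hat Z=\hat u_2$, we get $\hat\Sigma=1+\hat s^2+o_p(1)$. Hence
\[
J_m\dto\frac{\Gamma_2^2}{1+\Gamma_1^2/D^2},
\]
with $D$ independent of $(\Gamma_1,\Gamma_2)$. This variable is almost surely smaller than $\Gamma_2^2$.

(b) Let $a_i^0=z_i$, so that $q=2$, and let $n/\sqrt m\to\kappa/2$. Let $r_i=\pm1$ with equal probabilities, and given $r_i$, let $e_i\sim\mathcal N(0,(1+r_i)\I_n)$. Then (i) and (ii) hold, and so does \eqref{mom}.

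The singular values of a standard Gaussian $k\times n$ matrix, $k\ge n$, lie within $\sqrt n+O_p(1)$ of $\sqrt k$ \cite[Theorem~II.13]{dasz}. Conditioning on the $r_i$, we see that $\overline{xe^\top}$ and $\overline{ee^\top}-\I_n$ have operator norms $O_p(\sqrt{n/m})$. Hence so does $E_1$, and \eqref{pos} holds. The rest of Step~2 needs only $\epsilon=O(1)$ and $\eta\to0$. So \eqref{Del} holds and gives $\Delta=E_2+o_p(\sqrt{n/m})$. Since $e_ir_i=e_i$, we have $E_2=\overline{xr}+\bar e$, and therefore
\[
\sqrt m\,T=\sqrt m\,\bar r-\sqrt m\,\|\bar e\|^2-\sqrt m\,(\overline{xr})^\top\bar e+o_p(1).
\]
Given the $r_i$, the vector $\bar e$ has the law $\mathcal N(0,(1+\bar r)\I_n/m)$. Thus the second term tends to $-\kappa/2$, and the third is $O_p(\sqrt{n/m})$. It follows that $\sqrt m\,T\dto\mathcal N(-\kappa/2,1)$.

Step~4 now applies unchanged. To check \eqref{claim}, let $\Theta=O_p(\sqrt{n/m})$. Then $|\Theta^\top(x+e)|_2^2=\Theta^\top(2\I_n+E_1)\Theta=o_p(1)$. Since $n/\log m\to\infty$, the chi-squared tail bound gives $\max_i\|x_i+e_i\|=O_p(\sqrt n)$. So $\max_i|\Theta^\top(x_i+e_i)|=O_p(1)$, and \eqref{claim} follows. Step~5 then gives $\hat\Sigma\prob1$.
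\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:factor}]
Since $\varphi_{G*F}=\varphi_G\varphi_F$ and $\psi_{G*F}=\psi_G\varphi_F+\varphi_G\psi_F$, we have
\[
\Phi_{G*F}(\theta)=\Phi_G(\theta)\prod_{k=0}^p\varphi_F(\theta^{(k)})+\Phi_F(\theta)\prod_{k=0}^p\varphi_G(\theta^{(k)}).
\]
By (vi), $\varphi_F(\theta)=\prod_{k\ge1}\varphi_F(\theta^{(k)})$, so the first product is $\varphi_F(\theta)^2$. The error coordinates are independent and centered, so for $j\ge1$ only the $j$th coordinate of $\psi_F(\theta^{(j)})$ can be nonzero. Hence
\[
\psi_F(\theta)=\sum_{j\ge1}\psi_F(\theta^{(j)})\prod_{k\ge1,\,k\ne j}\varphi_F(\theta^{(k)}).
\]
Multiplying by $\varphi_F(\theta)$ shows that $\Phi_F=0$. Finally, $M_{G*F}=M_G+\sigma^2\I_p$, so $Z(M_{G*F})=Z(M_G)$. This proves the identity.

Let $G$ be concentrated on $\{b=X^\top a\}$. If $M_G$ has rank $n$, then $Z(M_G)=(-X;\I_d)$, and otherwise $Z(M_G)=0$. In both cases $Z(M_G)^\top\psi_G=0$.
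\end{proof}

The next lemma concerns an arbitrary array with independent entries in each row. It holds for any probability measure $\omega$.

\begin{lemma}\label{l:lin}
Let $c_1,\dots,c_m$ be independent, and let the average $P_m$ of their laws satisfy $P_m\Rightarrow_4P$ with $M_P$ regular. There is a continuous map $L:\R^p\to\mathbb H$, determined by $P$, with $\|L(c)\|_\omega\le\const(1+\|c\|^2)$ and $\int L\,dP=0$, for which the following hold.
\begin{enumerate}
\item[\rm(a)] $\sqrt m(\Psi_{\hat P}-\Psi_{P_m})=m^{-1/2}\sum_i(L(c_i)-\M L(c_i))+o_p(1)=O_p(1)$ in $\mathbb H$.
\item[\rm(b)] If $m^{-1}\sum_i\|\M L(c_i)\|_\omega^2\to0$, this sequence converges in law to the centered Gaussian element $\mathbb G_P$ whose covariance is that of $L$ under $P$.
\item[\rm(c)] The conditional law of $K_m^*$ converges weakly, in probability, to the law of $\|\mathbb G_P\|^2_\omega$. In particular, $\hat k_\alpha=O_p(1)$.
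\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y_\theta(c)$ be the collection of $cc^\top$, $e^{\ii c^\top\theta^{(j)}}$, and $ce^{\ii c^\top\theta^{(j)}}$ for $0\le j\le p$. Write $Qy_\theta=\int y_\theta\,dQ$. Then $\Psi_Q(\theta)=\mathcal F(Qy_\theta)$ for a function $\mathcal F$ that does not depend on $\theta$. Take a closed ball around $M_P$ that consists of regular matrices. When $M_Q$ lies in this ball, all points $Qy_\theta$ lie in one compact convex set, and $\mathcal F$ is smooth near this set. Put
\begin{equation}\label{L}
L(c)(\theta)=\mathcal F'(Py_\theta)\bigl(y_\theta(c)-Py_\theta\bigr).
\end{equation}
This is continuous in $(c,\theta)$ and bounded by $\const(1+\|c\|^2)$, so $L$ has the stated properties.

Let $W_\theta=\hat Py_\theta-P_my_\theta$. Its component $\hat M-M_{P_m}$ is $O_p(m^{-1/2})$ and does not depend on $\theta$. The other components are averages of independent centered terms whose fourth moments are bounded on average. Their fourth moments are therefore at most $\const/m^2$, uniformly in $\theta$. Hence $\int\|W_\theta\|^4d\omega=O_p(m^{-2})$. By bounded convergence, $\int\|P_my_\theta-Py_\theta\|^4d\omega\to0$. With probability tending to one, Taylor's formula gives, for all $\theta$,
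\[
\|\Psi_{\hat P}(\theta)-\Psi_{P_m}(\theta)-\mathcal F'(Py_\theta)W_\theta\|\le\const\,\|W_\theta\|\bigl(\|W_\theta\|+\|P_my_\theta-Py_\theta\|\bigr).
\]
By the Cauchy--Schwarz inequality, the right-hand side is $o_p(m^{-1/2})$ in $L^2(\omega)$. The leading term in (a) has second moment at most $\int\|L\|^2_\omega\,dP_m=O(1)$.

(b) Let $\Pi_k$ be the projection on the first $k$ vectors of an orthonormal basis of $\mathbb H$. The function $\|L\|_\omega^2$ is uniformly integrable under the laws $P_m$. So the projections $\Pi_k$ of the summands satisfy the Lindeberg condition, and by hypothesis the covariance matrix of their normalized sum tends to that of $\Pi_kL$ under $P$. The remaining part of the normalized sum has second moment at most
\[
\int\|L-\Pi_kL\|_\omega^2\,dP_m\to\int\|L-\Pi_kL\|_\omega^2\,dP ,
\]
and the last integral tends to zero as $k\to\infty$. This proves (b).

(c) Truncation and Chebyshev's inequality give $\int u\,d\hat P\prob\int u\,dP$ for each continuous $u$ with $|u|\le\const(1+\|c\|^4)$. Apply this to $\|c\|^4$ and to a countable convergence-determining family. Every subsequence then has a further subsequence along which $\hat P\Rightarrow_4P$ almost surely. For such a realization, $\int L\,d\hat P\to0$, and (b) applies to the i.i.d.\ draws from $\hat P$.
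\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:omni} and Lemma~\ref{l:drift}]
The theorem is the case $g=0$. Let $G_m$ be the empirical law of the $c_i^0$, and let $G$ be the law of $\zeta=(\xi;X^{0\top}\xi)$. By (vii) and (viii), $G_m\Rightarrow_4G$. Hence $P_m=G_m*F\Rightarrow_4P=G*F$, and $M_P$ is regular.

\emph{The Gaussian limit.} Put $L_F(x)=\M L(x+\tilde c_1)$. Let $x$ lie in the subspace $\{b=X^{0\top}a\}$, and let $Q$ be the law of $x+\tilde c_1$. By Lemma~\ref{l:factor}, $\Psi_{(1-s)P+sQ}=0$ for $0\le s\le1$. By \eqref{L}, the derivative at $s=0$ is $L_F(x)$. So $L_F$ vanishes on the support of $G$. Since $L_F$ is continuous and has at most quadratic growth,
\[
\frac1m\sum_i\|\M L(c_i)\|_\omega^2=\int\|L_F\|^2_\omega\,dG_m\to0 .
\]
Lemma~\ref{l:lin}(b) gives $\sqrt m(\Psi_{\hat P}-\Psi_{P_m})\dto\mathbb G:=\mathbb G_P$.

Apply the same argument with $g=0$ and with $\omega$ the point mass at zero. Comparison with Corollary~\ref{c:classical} gives $\int\|L(c)(0)\|^2dP=(p-1)^2\tr\Sigma_T>0$. The function $\theta\mapsto\int\|L(c)(\theta)\|^2dP$ is continuous and our measure $\omega$ has full support. Therefore $\mathbb G\ne0$.

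In an orthonormal eigenbasis of the covariance operator, $\|\mathbb G\|^2_\omega$ has the form $\sum_k\kappa_k\Gamma_k^2$ with $\kappa_k\ge0$ and $0<\sum_k\kappa_k<\infty$. One summand has a positive density on $(0,\infty)$, and the sum of the others is arbitrarily small with positive probability. So the distribution function is continuous and strictly increasing on $[0,\infty)$. By Lemma~\ref{l:lin}(c), $\hat k_\alpha$ converges in probability to its $(1-\alpha)$-quantile $k_\alpha>0$. Under $\mathbf H_0$, we have $\Psi_{P_m}=0$, and Theorem~\ref{th:omni} follows.

\emph{The drift.} For large $m$, write $Z_m=Z(M_{G_m})=(-X^0-\rho_mX_m;\I_d)$. The matrix $M_{G_m}$ differs by $O(\rho_m)$ from its value for $g=0$, and both tend to the regular matrix $M_G$. As $Z$ is smooth, $X_m=O(1)$. Now
\[
Z_m^\top c_i^0=\rho_m\bigl(g(a_i^0)-X_m^\top a_i^0\bigr).
\]
The column space of $Z_m$ is invariant under $M_{G_m}$, so
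\[
M_{G_m}Z_m=Z_m(Z_m^\top Z_m)^{-1}Z_m^\top M_{G_m}Z_m=O(\rho_m^2).
\]
The first $n$ rows give $\overline{a^0g(a^0)^\top}-\overline{a^0a^{0\top}}X_m=O(\rho_m)$, whence $X_m\to X_g$. Therefore $\rho_m^{-1}Z_m^\top\psi_{G_m}(\theta)$ is uniformly bounded and tends to $\M[g^\perp(\xi)e^{\ii\theta^\top\zeta}]$ for each $\theta$. By Lemma~\ref{l:factor} and bounded convergence, $\Psi_{P_m}/\rho_m\to D_g$ in $\mathbb H$. This proves part (b) of Lemma~\ref{l:drift} and the limit law in part (a).

\emph{Strict inequality.} Let $h_k$ be the coordinates of $D_g$ in the eigenbasis. The limit law is that of $\sum_k(\sqrt{\kappa_k}\,\Gamma_k+h_k)^2$, which has no atoms, so the rejection probability converges. Its limit is $\alpha$ if $D_g=0$. Otherwise choose $j$ with $h_j\ne0$ and put $S=\sum_{k\ne j}\kappa_k\Gamma_k^2$. A shift makes each summand stochastically larger. Hence the limiting acceptance probability is at most
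\[
\pr\{(\sqrt{\kappa_j}\,\Gamma_j+h_j)^2+S\le k_\alpha\}<\pr\{\kappa_j\Gamma_j^2+S\le k_\alpha\}=1-\alpha .
\]
For $\kappa_j>0$, the strict inequality holds conditionally on each value $S<k_\alpha$, and $\pr\{S<k_\alpha\}>0$. For $\kappa_j=0$, it follows from the strict monotonicity of the distribution function.
\end{proof}

The proofs of Theorems~\ref{th:local} and~\ref{th:fixed} start from the same observation.

\begin{lemma}\label{l:add}
Assume {\rm(ix)}. Let $\zeta=(\xi;f(\xi))$ have law $G$, let $Y$ be an $\R^d$-valued function of $\xi$, and let both have finite fourth moments. Suppose that for $\omega$-almost all $\theta$,
\begin{equation}\label{zero}
\varphi_F(\theta)^2\sum_{j=0}^p\varsigma_j\M\bigl[Ye^{\ii\zeta^\top\theta^{(j)}}\bigr]\prod_{k\ne j}\varphi_G(\theta^{(k)})=0 .
\end{equation}
Put $h(\theta)=\M[Ye^{\ii\theta^\top\zeta}]/\varphi_G(\theta)$. Then $\M Y=0$, and there is a cube $S=(-s_0,s_0)^n$, $0<s_0\le\infty$, with the following properties.
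\begin{enumerate}
\item[\rm(a)] On an open set containing $S\times\{0\}$, we have $(\partial_jh)(\theta)=(\partial_jh)(\theta^{(j)})$ for $1\le j\le p$.
\item[\rm(b)] Let $\Xi$ be $\xi$ or the sum of two independent copies of $\xi$. If $W$ is square integrable and $\M[We^{\ii s^\top\Xi}]=0$ for all $s\in S$, then $\M[W\mid\Xi]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, \eqref{zero} holds for all $\theta$. At $\theta=0$ it gives $(p-1)\M Y=0$. On the open set where $\varphi_F(\theta)\prod_k\varphi_G(\theta^{(k)})\ne0$, it says that $h(\theta)=\sum_{j\ge1}h(\theta^{(j)})$. Differentiation gives the identity in (a). This open set contains $S\times\{0\}$ for small $s_0$, and for $s_0=\infty$ under the second option in (ix).

Under the first option, the function $s\mapsto\M[We^{\ii s^\top\Xi}]$ is real analytic on $\R^n$. Under either option, it therefore vanishes everywhere. Uniqueness of the Fourier transform gives (b).
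\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Suppose that $D_g=0$. Apply Lemma~\ref{l:add} with $f(\xi)=X^{0\top}\xi$ and $Y=g^\perp(\xi)$. For $s\in\R^n$ and $t\in\R^d$, we have
\[
h(s;t)=h_0(s+X^0t),\qquad h_0(s)=\M[Ye^{\ii s^\top\xi}]\big/\M e^{\ii s^\top\xi}.
\]
Fix $j\le n$. Part (a) with $t=0$ shows that $\partial_jh_0(s)=\beta_j(s_j)$ on $S$ for a function $\beta_j$ of one variable. For $s\in S$ and small $t$, the point $s+X^0t$ is also in $S$, and part (a) gives
\[
\beta_j\bigl(s_j+(X^0t)_j\bigr)=\beta_j(s_j).
\]
The $j$th row of $X^0$ is nonzero, so $\beta_j$ is locally constant and hence constant. Its value at zero is $\ii\M[\xi_jY]-\ii\M\xi_j\,\M Y$. This vanishes by the definition of $g^\perp$ and because $\M Y=0$.

Thus $h_0=h_0(0)=0$ on $S$. Part (b) gives $g^\perp(\xi)=0$ almost surely, so $g$ is not nonlinear. The statements on power follow from Lemma~\ref{l:drift}.
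\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $G$ be the law of $\zeta=(\xi;f(\xi))$ and let $P=G*F$. Then $P_m\Rightarrow_4P$, and $\Psi_{P_m}\to\Psi_P$ by bounded convergence. Lemma~\ref{l:lin} gives $K_m/m\prob\|\Psi_P\|_\omega^2$ and $\hat k_\alpha=O_p(1)$. It remains to show that $\Psi_P\ne0$.

Suppose that $\Psi_P=0$. Write $Z=Z(M_G)=(-X;\I_d)$ and $Y=Z^\top\zeta=f(\xi)-X^\top\xi$. By Lemma~\ref{l:factor}, equation \eqref{zero} holds. Let $(\xi',Y')$ be an independent copy of $(\xi,Y)$, and put
\[
W=\tfrac12\bigl(f(\xi)-f(\xi')\bigr)(Y-Y')^\top,\qquad \Lambda=\M W=\M[f(\xi)Y^\top].
\]
The last equality uses $\M Y=0$. By the quotient rule, the matrix with rows $\partial_{n+k}h(s;0)^\top$, $k=1,\dots,d$, equals
\[
\ii\,\M\bigl[We^{\ii s^\top(\xi+\xi')}\bigr]\big/\M e^{\ii s^\top(\xi+\xi')} .
\]
For $\theta=(s;0)$ and $j>n$, we have $\theta^{(j)}=0$. By Lemma~\ref{l:add}(a), this matrix is therefore equal to $\ii\Lambda$ for all $s\in S$. Part (b), applied to $W-\Lambda$, gives
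\begin{equation}\label{reg}
\M[W\mid\xi+\xi']=\Lambda .
\end{equation}

We evaluate \eqref{reg} near an extreme point of the support $\mathcal S$ of $\xi$. The function $u(x)=2l^\top x-(1+\|x\|^2)^{1/2}$ is strictly concave. By (x), $u(x)\ge\|x\|-2l_0-1$ on $\mathcal S$, so $u$ attains its minimum over $\mathcal S$ at some point $x^*$. By strict concavity, $x^*$ is not the midpoint of two distinct points of $\mathcal S$. If $x_k,x_k'\in\mathcal S$ and $x_k+x_k'\to2x^*$, then both sequences are bounded by (x), and hence both tend to $x^*$.

For $\kappa>0$, the event $\{\|\xi+\xi'-2x^*\|<\kappa\}$ has positive probability. Since $f$ is continuous, the essential supremum of $\|W\|$ on this event tends to zero as $\kappa\to0$. Averaging \eqref{reg} over the event gives $\Lambda=0$.

The column space of $Z$ is invariant under $M_G$, and the last $d$ rows of $M_GZ=\M[\zeta Y^\top]$ form the matrix $\Lambda$. Hence $M_GZ=Z\Lambda=0$, and $\M[YY^\top]=Z^\top M_GZ=0$. Thus $f(\xi)=X^\top\xi$ almost surely, which contradicts the nonlinearity of $g$.
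\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:imposs}]
In each part, we draw the design sequence i.i.d.\ from one law under the null hypothesis and from another under the alternative. By the strong law of large numbers, almost every realized design satisfies the required conditions. We arrange that the two unconditional laws of the data have total variation distance tending to zero.

This suffices. Let $\alpha_m$ and $\beta_m$ be the rejection probabilities given the design, under the null hypothesis and under the alternative. Fatou's lemma gives
\[
\M\liminf\beta_m\le\liminf\M\beta_m\le\limsup\M\alpha_m\le\M\limsup\alpha_m\le\alpha .
\]
Hence $\liminf\beta_m\le\alpha$ for a set of designs of positive probability.

(a) We move a normal component between the errors and the design, as in \cite{rei}. Let $\xi$ be uniform on $[-1,1]$ and $\zeta=(\xi;\xi^3)$, and let the errors be standard normal. The matrix $\M\zeta\zeta^\top$ has trace $10/21$ and off-diagonal entry $1/5$. So it is regular and equals $\lambda\I_2+\beta uu^\top$, where $0<\beta<1$ and $u$ is a unit vector with nonzero coordinates. The conditions of Theorem~\ref{th:fixed} hold.

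Let $\Xi\sim\mathcal N(0,\I_2-\beta uu^\top)$, with $\Xi$, $\Gamma_1$, and $\xi$ independent. An observation has the law of
\[
\sqrt\beta\,\Gamma_1u+(\zeta+\Xi).
\]
The first term lies on the line $b=(u_2/u_1)a$. The second is symmetric, has all moments, and has covariance matrix $(1+\lambda)\I_2$. So this is also the law of an observation from a null model of the stated kind.

(b) Let $\xi$ have the centered logistic density $f_\xi$ with variance one, independently of $\Gamma_1$ and $\Gamma_2$. The function $g=-f_\xi'/f_\xi$ is bounded, continuous, and nonlinear. With $\rho=m^{-1/2}$, consider the observations
\[
(\xi+\Gamma_1,\ \rho Y_k+\Gamma_2),\qquad Y_0=\Gamma_1,\quad Y_1=g(\xi).
\]
For $k=1$, this is the alternative with design variable $\xi$. For $k=0$, it is a null model with design variable $\Gamma_1$ and errors $(\xi,\Gamma_2)$.

Put $(a,b)=(\xi+\Gamma_1,\Gamma_2)$. The densities of the two laws with respect to the law of $(a,b)$ are
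\[
L_k=\M\bigl[\exp(\rho Y_kb-\rho^2Y_k^2/2)\mid a,b\bigr].
\]
Let $f_a$ be the density of $a$. Differentiating either factor of the convolution $f_a$ gives Tweedie's formula in the form $\M[Y_0\mid a]=\M[Y_1\mid a]=-f_a'(a)/f_a(a)=:s(a)$. By Jensen's inequality,
\[
\M\bigl(L_k-1-\rho\,b\,s(a)\bigr)^2\le\M\bigl[e^{\rho^2Y_k^2}-1-\rho^2Y_k^2\bigr]=O(\rho^4).
\]
Since $\M L_k=1$, we get $\M[L_jL_k]=1+\rho^2\M s(a)^2+O(\rho^3)$ for $j,k\in\{0,1\}$. The squared $L^2$ distance between the densities of the two samples is therefore
\[
(\M L_0^2)^m-2(\M[L_0L_1])^m+(\M L_1^2)^m\to0 .
\]
Hence the total variation distance tends to zero.
\end{proof}

\end{document}
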